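# Testing Kronecker Product Covariance from a Bounded Number of Matrices: A Sharp Distribution-Free Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many independent copies of a large random matrix are needed to test whether its covariance is a Kronecker product, when neither the factors nor the distribution is known. Let $\theta$ be the ratio of the second to the first singular value of the rearranged covariance matrix. Over a nonparametric class of laws whose matrix kurtosis is at most $\kappa$, we prove that a fixed number $T$ of observations allows a uniformly consistent test if and only if $(T-1)\theta^2\ge\kappa$. The threshold is the same when $T$ diverges at any rate. Well-conditioned Gaussian, independent-component and log-concave laws are covered with $\kappa=1$, and for them we give a test with an explicit null limit. Every singular value above the threshold can also be estimated consistently. The main tool is a decoupling theorem: traces of non-backtracking products of a few random matrices behave as if every factor were a new observation. It requires neither independent entries nor invariance.

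## 1. Introduction

Let $Y_1,\dots,Y_T$ be independent copies of a centred $p\times q$ random matrix $Y$, and let $\Sigma=\mathrm{cov}\{\mathrm{Vec}(Y)\}\neq0$. Many methods for such data assume that
$$\Sigma=\Sigma_V\otimes\Sigma_U. \tag{1}$$
The assumption is useful because the two factors can be estimated when $T$ is much smaller than $p$ and $q$. We would like to check it in the same regime.

Departures from (1) are measured by the expansion of Van Loan and Pitsianis (1993),
$$\Sigma=\sum_j s_j\,B_j\otimes A_j.$$
Here $s_1\ge s_2\ge\cdots$ are the singular values of the $p^2\times q^2$ matrix $E(Y\otimes Y)$, and $\{A_j\}$, $\{B_j\}$ are orthonormal families of matrices. Thus (1) holds if and only if $s_2=0$.

Tests of (1) include the likelihood ratio test (Lu and Zimmerman, 2005) and tests for functional or elliptical data (Aston et al., 2017; Virta and Matsuda, 2026). Guggenberger et al. (2023) test $s_2=0$ without a parametric model, and control the size when $(pq)^{16}=o(T^3)$. Sung and Hoff (2025) and Masak et al. (2026) whiten the data by the Kronecker maximum likelihood estimator. Their tests have exact level when the generating distribution is known, and their consistency theorems assume $T\asymp pq$.

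Hypotheses that specify the factors are studied by Touloumis et al. (2021), Qiu et al. (2023) and Yu, Xie and Zhou (2023). The last paper is our starting point. It tests $\Sigma_U=\Sigma_{U_0}$ in the model $Y=UXV'$, where $X$ has independent entries, and it leaves two problems open. One is to test separability itself in high dimensions. The other is to avoid assumptions on the form of higher-order dependence, since the test fails in their simulations for multivariate $t$ data that satisfy (1). We address the two problems together.

Our first contribution is a decoupling theorem for the traces $\mathrm{tr}(Y_{w_1}Y_{w_2}'\cdots Y_{w_{2k}}')$ in which neighbouring indices differ. A sample of size $T$ supplies about $(T-1)^{2k}/(4k)$ essentially different traces. We show that their joint moments are asymptotically those of independent variables, each computed from $2k$ new observations. Results of this type are known for particular ensembles: permutations (Nica, 1994), Haar unitary matrices (Mingo et al., 2007), real Gaussian matrices (Redelmeier, 2014) and finite general linear groups (Ernst-West et al., 2024). Their proofs use exact moment formulas for the ensemble. Ours uses only moment and variance bounds.

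Our second contribution is a test of (1), and estimators of the $s_j$, that are consistent with bounded $T$. To our knowledge, no published separability test has been shown to have this property.

Our third contribution, and the main result, is the exact threshold
$$(T-1)\,(s_2/s_1)^2=\kappa,$$
where $\kappa$ bounds $\|E(Y^{\otimes4})\|/\|E(Y^{\otimes2})\|^2$. The least favourable laws form a sparse block model, for which this equation is the Kesten–Stigum bound. No law in our class, dense or sparse, is harder to test. When $\kappa=1$, three observations suffice for $s_2/s_1\ge2^{-1/2}$, and 101 suffice for $s_2/s_1\ge0.1$.

Some of the ideas have precedents. Kong and Valiant (2017) estimate spectral moments by sums over cycles, and Mossel et al. (2015) detect block structure by counting cycles. Our lower bound embeds the labelled block model of Heimlicher et al. (2012). Thresholds that depend on the variability of the entries appear in sparse matrix completion (Bordenave et al., 2023).

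Section 2 describes the procedure and Section 3 states the decoupling theorem. Section 4 treats sizes, powers and estimation. Section 5 gives the threshold and Section 6 discusses what remains open. All proofs are in the supplementary material.

## 2. Testing procedure

For $\theta\in(0,1)$, we test
$$H_0:\ s_2=0\qquad\text{against}\qquad H_1:\ s_2\ge\theta s_1 .$$
Put $m_k=\sum_js_j^{2k}$. Since $m_{2k}\le s_1^{2k}m_k$,
$$m_k^2/m_{2k}=1\ \text{ under }H_0,\qquad m_k^2/m_{2k}\ge1+\theta^{2k}\ \text{ under }H_1. \tag{2}$$

A *word* is a sequence $w\in\{1,\dots,T\}^{2k}$ with $k\ge2$, whose positions are arranged on a cycle. Define
$$W(w)=\mathrm{tr}(Y_{w_1}Y_{w_2}'Y_{w_3}\cdots Y_{w_{2k}}').$$
If all the letters of $w$ are distinct, then $EW(w)^2=m_k$. This requires $2k\le T$. To use longer words we must repeat letters.

Two words are *equivalent* if one of the $4k$ rotations and reflections of the cycle maps one to the other. A word is *admissible* if cyclically adjacent letters differ and no rotation or reflection other than the identity fixes it. Let $\mathcal W_k$ contain one word from each equivalence class of admissible words of length $2k$, and let $N_k=|\mathcal W_k|$.

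There are $(T-1)^{2k}+T-1$ words whose adjacent letters differ. At most $4kT(T-1)^k$ of them have a symmetry, because such a word is determined by the symmetry and $k+1$ consecutive letters. Hence, for $T\ge3$,
$$N_k\sim(T-1)^{2k}/(4k)\qquad(k\to\infty). \tag{3}$$
We estimate $m_k$ by
$$\hat m_k=\frac1{N_k}\sum_{w\in\mathcal W_k}W(w)^2 .$$

**Algorithm 1 (Test of $H_0$).** The inputs are the data, a level $\alpha$, and $k\ge2$ with $N_k,N_{2k}\ge1$.

1. Compute $\mathcal T_k=\hat m_k^2/\hat m_{2k}$.
2. Let $\zeta_j\sim\chi^2_{N_j}/N_j$, $j=k,2k$, be independent. Find the upper $\alpha$ quantile $c_{k,\alpha}$ of $G_k=\zeta_k^2/\zeta_{2k}$.
3. Reject $H_0$ if $\mathcal T_k>c_{k,\alpha}$.

The algorithm does not estimate $\Sigma_U$, $\Sigma_V$ or any fourth moment.

## 3. Traces of words

All limits are taken as $\min(p,q)\to\infty$. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. Put
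$$X=Y/\sqrt{s_1},\qquad R_r=E(X^{\otimes r})\in\mathbb R^{p^r\times q^r},$$
so that $\|R_2\|=1$. Fix $\kappa\ge1$, constants $K_1,K_2,\dots$, and a sequence $\epsilon=\epsilon(p,q)\to0$.

**Condition 1 (General laws).** For every $r\ge1$:

- (a) $E|\mathrm{tr}(X_1X_2')|^r\le K_r$ for independent copies $X_1,X_2$;
- (b) $\mathrm{var}(u'X^{\otimes r}v)\le K_r\epsilon$ for all unit vectors $u,v$;
- (c) $E\|X\|^r\le K_r$;
- (d) $\|R_4\|\le\kappa+\epsilon$.

Part (b) excludes macroscopic mixtures. Some such assumption is needed when $T$ is bounded: a sample from an equal mixture of a null law and another law comes entirely from the former with probability $2^{-T}$. In (d), $\|R_4\|$ is a matrix version of the kurtosis, and it is always at least one. It equals one for every law on the orthogonal group.

The next condition covers the usual dense models, with no restriction on $p/q$.

**Condition 2 (Weakly dependent laws).** We have $\|\Sigma\|\le K_2s_1(pq)^{-1/2}$. For every $r\ge3$, the $r$th cumulant tensor $\mathcal K_r$ of $\mathrm{Vec}(X)$ satisfies $\|\mathcal K_r\|_F\le K_r\epsilon$.

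**Lemma 1.** Suppose that $\|\Sigma\|=O\{\mathrm{tr}(\Sigma)/(pq)\}$. Then Condition 2 holds, with $\epsilon=\min(p,q)^{-1/3}$ and suitable $K_r$, in either of the following cases.

1. $\mathrm{Vec}(Y)$ is a linear image of independent standardized variables whose moments of each order are uniformly bounded.
2. $Y$ has a log-concave law.

Case 1 includes Gaussian laws, the model $Y=UXV'$, and that model with independent entrywise noise added.

Let $\mathcal P(\kappa)$ be the class of centred laws that satisfy Condition 1 or Condition 2.

**Theorem 1 (Decoupling).** Let $w_1,\dots,w_n$ be fixed, pairwise inequivalent admissible words of lengths $2k_1,\dots,2k_n$. For any positive integers $r_1,\dots,r_n$, uniformly over $\mathcal P(\kappa)$,
$$E\prod_{i=1}^n\Big\{\frac{W(w_i)}{s_1^{k_i}}\Big\}^{r_i}=\prod_{i=1}^n\mathrm{tr}\{(R_{r_i}R_{r_i}')^{k_i}\}+o(1). \tag{4}$$
Under Condition 2, the variables $W(w_i)/\sqrt{m_{k_i}}$ converge jointly to independent standard normal variables.

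The product on the right of (4) is the exact value of the left side when every position of every word $w_i$ receives its own independent observation.

**Remark 1.** Under Condition 1, the proof uses neither centring nor part (d). Suppose that $X$ is an orthogonal representation of a compact group, evaluated at a Haar element. By Schur orthogonality, the variance in (b) is at most $1/d$, where $d$ is the least dimension of a nontrivial irreducible representation. So (4) holds whenever $d\to\infty$ and the character has bounded moments.

## 4. Sizes and powers of the testing procedure

### 4.1 Sizes and powers

**Theorem 2.** Fix $T\ge3$ and $k$ as in Algorithm 1, and assume Condition 2. Then $\mathcal T_k\,m_{2k}/m_k^2\to G_k$ in distribution. Under $H_0$ the rejection probability tends to $\alpha$. Under $H_1$ its lower limit is at least
$$P\{(1+\theta^{2k})G_k>c_{k,\alpha}\}>\alpha .$$
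This bound tends to one as $k\to\infty$ if $(T-1)\theta^2>1$.

**Remark 2.** Suppose that we observe $\rho_tY_t$, where $Y_t$ satisfies Condition 2 and the $\rho_t>0$ are arbitrary. Theorem 2 remains true if each observation is first divided by its Frobenius norm. This covers multivariate $t$ data.

### 4.2 Estimating the singular values

Given integers $k_1,k_2,\dots$, define recursively
$$\hat s_j=\Big(\hat m_{k_j}-\sum_{i<j}\hat s_i^{\,2k_j}\Big)_+^{1/(2k_j)} .$$

**Theorem 3.** Fix $T>\kappa+1$ and let $\theta_*=\{\kappa/(T-1)\}^{1/2}$. For every $J\ge1$ and $\eta>0$ there are $k_1,\dots,k_J$ such that
$$\limsup\ \sup_{\mathcal P(\kappa)}P\Big\{\max_{j\le J}\big|\max(\hat s_j,\theta_*s_1)-\max(s_j,\theta_*s_1)\big|>\eta s_1\Big\}\le\eta .$$

In particular, for any $\theta>\theta_*$, the hypothesis $s_{J+1}=0$ can be tested consistently against $s_{J+1}\ge\theta s_1$. The case $J=2$ contains covariances of the form $\Sigma_V\otimes\Sigma_U+\sigma^2I$.

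## 5. The detection threshold

Define the minimax risk
$$\mathcal R=\inf_\phi\Big\{\sup_{\mathcal P(\kappa)\cap H_0}E\phi+\sup_{\mathcal P(\kappa)\cap H_1}E(1-\phi)\Big\},$$
where $\phi$ ranges over all tests based on $Y_1,\dots,Y_T$. A lower bound requires that the class is not too small. We therefore assume that $\epsilon\ge1/\min(p,q)$ and that each $K_r$ exceeds a constant, depending only on $r$ and $\kappa$, which comes from Section F. The upper bounds do not use this assumption.

**Theorem 4 (Sharp threshold).**

1. Let $T$ and $\theta\in(0,1)$ be fixed. Then $\mathcal R\to0$ if and only if $(T-1)\theta^2\ge\kappa$.
2. Let $T\to\infty$ at any rate, and let $\theta$ vary. Then $\mathcal R\to0$ if $\liminf T\theta^2>\kappa$.
3. For all $T\ge1$ and $p,q\ge2$, if $\tau=(T-1)\theta^2/\kappa<1$, then $\mathcal R\ge(1-\tau^2)/2$.

For any prescribed error probability, the tests in parts 1 and 2 use traces of products of bounded length, so they run in polynomial time. The bound in part 3 holds even for a single, completely known null law.

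## 6. Discussion

Yu, Xie and Zhou (2023) suggested testing separability through the edge eigenvalues of a reshaped sample covariance matrix. We have not found that edge law. Theorem 1 gives access to the population singular values without it.

Our results have three limitations. First, the lower bound uses sparse laws, so we claim optimality over $\mathcal P(\kappa)$ and not within each submodel. Second, Theorem 1 gives no rate of convergence, and near the threshold the tests use long words. Their accuracy at moderate $p$ and $q$ remains to be studied. Third, our conditions involve moments of all orders and restrict the spectrum of $\Sigma$, whereas tests based on whitening are invariant to the factors. We also leave open the critical case $T\to\infty$, $T\theta^2\to\kappa$.

## 7. Supplementary material

### A. Outline of the proof

A joint moment of traces is a contraction of the tensors $R_r$, one for each observation. In Section B we expand these tensors in products of tensors that cannot be factorized further. In Section C we show that the indices of such a factor must run in parallel along the words. For admissible words this forces them to lie in copies of the same word, which gives Theorem 1. Section D proves the other results of Sections 3 and 4. Sections E and F prove Theorem 4.

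All procedures are scale equivariant, so we take $s_1=1$ and $Y=X$. We argue along an arbitrary sequence of laws in $\mathcal P(\kappa)$, which gives uniformity. By passing to subsequences, we may assume that the same condition holds along the whole sequence. The letter $C$ denotes constants that do not depend on $p$, $q$ or the law.

### B. Preliminary results

A *network* is a finite multigraph without loops. Each edge carries an index, and each vertex $v$ carries a tensor $M_v$ with one leg for each incident edge. The *value* of the network is the product of the tensor entries, summed over all indices. A *flattening* of a tensor is the matrix obtained by splitting its legs into two groups.

**Lemma 2.** The absolute value of a network is at most $\prod_v\|M_v\|_F$. Given one pair of adjacent vertices $u,v$, we may replace $\|M_v\|_F$ by the operator norm of the flattening of $M_v$ that separates the edges leading to $u$ from the others.

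*Proof.* Contracting two tensors along all their common edges is a matrix product. Contract $M_u$ with $M_v$ and use $\|AB\|_F\le\|A\|_F\|B\|$. Then attach the remaining vertices one at a time and use $\|AB\|_F\le\|A\|_F\|B\|_F$. ∎

Fix a free ultrafilter, and let $\lim$ denote the limit along it. Ultraproducts serve a similar purpose in the hypergraph theory of Elek and Szegedy (2012). For a finite nonempty set $B$ of legs, let $\mathcal H_B$ be the Hilbert space ultraproduct of the tensor spaces with legs $B$. Its elements are sequences bounded in Frobenius norm, modulo null sequences, with inner product $\lim\langle\cdot,\cdot\rangle$.

Call $\alpha\in\mathcal H_B$ *indecomposable* if every flattening into two nonempty groups has operator norm with limit zero. Taking leading singular vectors shows that this is equivalent to orthogonality to every product $\beta\otimes\gamma$ across such a split. The indecomposable elements therefore form a closed subspace. Fix an orthonormal basis $\mathcal O_B$ of it. Lemma 2 gives the following rule.

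(Z) A network of bounded tensors has limit zero if a vertex with an indecomposable tensor has two distinct neighbours.

**Lemma 3.** Let $\mathcal L$ be a finite set of legs. The products $\bigotimes_{B\in\pi}\alpha_B$, where $\pi$ is a partition of $\mathcal L$ and $\alpha_B\in\mathcal O_B$, form an orthonormal basis of $\mathcal H_{\mathcal L}$.

*Proof.* Products with the same partition are orthonormal. If two partitions differ, some block of one meets two blocks of the other, and the inner product vanishes by (Z).

For completeness, use induction on $|\mathcal L|$. Suppose that $\alpha$ is orthogonal to all products with at least two blocks. By induction it is orthogonal to every $\beta\otimes\gamma$. Hence it is indecomposable and lies in the closed span of $\mathcal O_{\mathcal L}$. ∎

Put $D=X\otimes X-R_2$ and $\Omega=E(D\otimes D)=R_4-R_2\otimes R_2$. We regard $\Omega$ as a tensor with four legs, of dimensions $p^2,q^2,p^2,q^2$.

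**Lemma 4.** Under either condition:

1. $\|R_r\|_F=O(1)$ for each $r$.
2. $\mathrm{var}(u'X^{\otimes r}v)\to0$ uniformly over unit vectors $u,v$.
3. $\mathrm{tr}\{(R_4R_4')^k\}\le C\kappa^{2k}+o(1)$ for each $k$, with $C$ independent of $k$.
4. Every flattening of $\Omega$ that isolates one leg has operator norm $o(1)$.

*Proof under Condition 1.* Part 1 follows from $\|R_r\|_F^2=E\{\mathrm{tr}(X_1X_2')\}^r$. Part 2 is assumed. Part 3 follows from $\mathrm{tr}\{(R_4R_4')^k\}\le\|R_4\|_F^2\|R_4\|^{2k-2}$.

For part 4, take a unit vector $u$, independent copies $D_1,D_2$ of $D$, and $\Gamma=\mathrm{cov}(D'u)$. By the Cauchy–Schwarz inequality,
$$\|E(u'D\otimes D)\|_F^2=E\{(u'D_1D_2'u)\,\mathrm{tr}(D_1D_2')\}\le(\mathrm{tr}\,\Gamma^2)^{1/2}\|\Omega\|_F .$$
This tends to zero because $\mathrm{tr}\,\Gamma\le E\|X\|^4$ and $\|\Gamma\|\le K_2\epsilon$. The legs of dimension $q^2$ are treated by transposition.

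*Proof under Condition 2.* Regard $R_2$ as a tensor with four legs, of dimensions $p,q,p,q$. Its entries are those of $\Sigma$, so $\|R_2\|_F\le K_2$. For a unit vector $x\in\mathbb R^p$, we have $\sum_{j\le q}\|\Sigma(e_j\otimes x)\|^2\le K_2^2/p$. The same bound holds with $p$ and $q$ exchanged. Thus every flattening of $R_2$ that isolates one leg has norm $o(1)$, and Lemma 2 gives a second rule.

(Z′) A network of bounded tensors tends to zero if a vertex $R_2$ shares exactly one edge with some neighbour.

By the moment–cumulant formula, with an error measured in Frobenius norm,
$$R_r=\sum_{\text{pairings of }\{1,\dots,r\}}\ \bigotimes_{\text{pairs}}R_2+o(1). \tag{5}$$
This gives part 1.

The variance in part 2 equals $(u\otimes u)'(R_{2r}-R_r\otimes R_r)(v\otimes v)$. Every pairing that survives the subtraction contains a pair joining the two copies. That pair shares exactly one edge with the first $u$, so (Z′) applies. Part 4 follows in the same way, by testing $\Omega$ against a unit vector on one leg and a unit tensor on the other three.

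Finally, $R_4=P_1+P_2+P_3+o(1)$, where each $P_i$ is $R_2\otimes R_2$ with its tensor factors permuted. We have $\|P_i\|=1$. For $i\ne j$, (Z′) shows that $\|P_i'P_j\|_F^2$ and $\|P_iP_j'\|_F^2$ tend to zero. Hence $\mathrm{tr}\{(R_4R_4')^k\}=3m_k^2+o(1)\le3K_2^4+o(1)$, which gives part 3. ∎

### C. Proof of Theorem 1

**Step 1: expansion in the basis.** Take $r_i$ copies of the cycle of $w_i$. Consecutive positions are joined by an edge, which carries their common row or column index. Each position has one row edge and one column edge.

By independence, the left side of (4) is the value of a network with one vertex for each letter $t$. This vertex carries $M_t=R_{n_t}$, where $n_t$ is the number of positions with letter $t$. There are no loops, because adjacent letters differ. By Lemmas 2 and 4, both sides of (4) are bounded. It therefore suffices to show that they have the same limit along every free ultrafilter.

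The value is a continuous multilinear function of the $M_t$, so we may expand each $M_t$ in the basis of Lemma 3. By (Z), a choice of basis elements contributes only if each block at a vertex coincides with a block at another vertex. By orthonormality, the two blocks must then carry the same tensor. Hence the limit is
$$\sum_\pi\ \sum_{(\alpha_B)}\ \prod_tc_t,\qquad c_t=\lim\Big\langle M_t,\bigotimes_{B\text{ incident to }t}\alpha_B\Big\rangle. \tag{6}$$
Here $\pi$ ranges over the partitions of all edges in which the edges of any one block join the same two letters, and $\alpha_B\in\mathcal O_B$. The coefficient arrays are square summable. Applying Lemma 2 to their absolute values shows that (6) converges absolutely.

**Step 2: blocks do not split.** Fix a letter $t$ and consider only positions with that letter. A position is *internal* to a block $B$ if both of its edges lie in $B$. Otherwise it *links* two blocks. We claim that $c_t=0$ unless every block $B$ incident to $t$ has the following property.

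(P) Either all positions meeting $B$ are internal to $B$, or all of them link $B$ to one and the same block.

Assume Condition 1. The inner product in (6) equals $EF$, where $F$ is obtained by contracting the $\alpha_B$ with the same matrix $X$ at every position. Let $\tilde\alpha_B$ be the random tensor obtained from $\alpha_B$ by contracting its internal positions.

Suppose that $B$ has $j\ge1$ internal positions. Let $A$ be the flattening of $\alpha_B$ whose rows are indexed by their legs. Then $\|\tilde\alpha_B\|_F^2$ is the inner product of $AA'$ with a rearrangement of $X^{\otimes2j}$. For every integer $m\ge1$, it follows that
$$E\|\tilde\alpha_B\|_F^{2m}\le\|AA'\|_F^m\|R_{2jm}\|_F\le C\|A\|^m. \tag{7}$$
The right side is bounded. Its limit is zero if $B$ also meets a linking position, because $\alpha_B$ is indecomposable.

Now $F$ is the value of a network with vertices $\tilde\alpha_B$ and a matrix $X$ inserted on each of its $\ell$ edges. By Lemma 2,
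$$|F|\le\|X\|^\ell\prod_B\|\tilde\alpha_B\|_F .$$
If some block meets both internal and linking positions, then (7), part (c) and Hölder's inequality give $c_t=0$.

If a block $B$ has no internal position and is linked to two distinct blocks, absorb every inserted $X$ into a vertex other than $B$. Lemma 2 then replaces $\|\alpha_B\|_F$ by a deterministic flattening norm with limit zero. Again $c_t=0$. This proves the claim under Condition 1.

Under Condition 2, substitute (5) for $M_t$. By (Z), a pairing contributes only if each $\alpha_B$ has all its legs on one factor $R_2$. By (Z′), no block has a single leg. So the four legs of each pair of positions form one block, or two blocks of size two. Property (P) holds in each case. Moreover, every block that meets a linking position has size two.

**Step 3: propagation along the words.** Consider a nonzero term of (6). Call two directed edges *parallel* if they lie in the same block and point to positions with the same letter. Any two edges of one block can be directed so that they are parallel.

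The successor of a directed edge is the next edge of its cycle in the same direction. Suppose that two parallel edges point to the letter $t$. By (P), their successors lie in a common block. Both successors leave the letter $t$, so they are again parallel. Consequently, the two infinite sequences of letters read from parallel edges are identical.

An admissible word has least period equal to its length. The two words therefore have the same length and are equivalent, so they are the same word $w_i$. Since $w_i$ has no symmetry, the two edges occupy the same place, with the same direction, in two copies of $w_i$. Passing to successors, every pair of corresponding edges of these two copies lies in a common block.

Thus $\pi$ is determined by a partition $\rho$ of the copies, in which each class consists of copies of one word. For each class $b$ and each edge of its word, the $|b|$ copies of that edge form a block. Every such $\rho$ gives a partition allowed in (6).

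**Step 4: removing the letters.** For these partitions,
$$c_t=\lim E\prod_{(b,x)}u_{b,x}'X^{\otimes|b|}v_{b,x}.$$
The product runs over the classes $b$ and the positions $x$ of their words that have letter $t$. The tensors $u_{b,x}$ and $v_{b,x}$ are the basis elements on the row block and the column block at $x$.

By Lemma 4(1), each factor has bounded moments of all orders. By Lemma 4(2), its variance tends to zero. The expectation therefore factorizes in the limit, and (6) becomes
$$\sum_\rho\ \prod_{b\in\rho}\Big(\sum_{(\alpha_B)\text{ along }b}\ \prod_x\lim u_{b,x}'R_{|b|}v_{b,x}\Big), \tag{8}$$
where $x$ now runs over all positions of the word of $b$.

Expression (8) depends on the $k_i$ and $r_i$, but not on the letters. Apply the same argument to words of the same lengths in which all letters are distinct, within and across words. These words are admissible and inequivalent, and their joint moment is exactly $\prod_i\mathrm{tr}\{(R_{r_i}R_{r_i}')^{k_i}\}$. This proves (4).

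Under Condition 2, Step 2 shows that only partitions $\rho$ into pairs contribute to (8). By the case $n=1$, $r_1=2$, a pair of copies of $w_i$ contributes $\lim m_{k_i}$. These are the moments of independent centred normal variables. Since $1\le m_k\le C$, the method of moments completes the proof. ∎

### D. Proofs of the other results in Sections 3 and 4

**Proof of Lemma 1.** Testing $E(Y\otimes Y)$ against normalized identity matrices gives $s_1\ge\mathrm{tr}(\Sigma)/\sqrt{pq}$. With $s_1=1$, we obtain $\|\Sigma\|\le C(pq)^{-1/2}$.

In case 1, write $x=\mathrm{Vec}(X)=\sum_a\xi_a\gamma_a$. Then $\mathcal K_r=\sum_a\mathrm{cum}_r(\xi_a)\gamma_a^{\otimes r}$, and
$$\|\mathcal K_r\|_F^2\le C\sum_{a,b}|\gamma_a'\gamma_b|^r\le C\|\Sigma\|^{r-2}\|\Sigma\|_F^2\le C(pq)^{1-r/2}.$$

In case 2, Klartag (2023) gives $\mathrm{var}\,f(x)\le cE\|\nabla f(x)\|^2$ with $c\le C\|\Sigma\|\log(pq)$. Define the symmetric Appell tensors $A_j(x)$ by
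$$e^{h'x}/Ee^{h'x}=\sum_{j\ge0}\langle A_j(x),h^{\otimes j}\rangle/j!.$$
Then $EA_j=0$ and $E(x\otimes A_j)=\mathcal K_{j+1}$ for $j\ge1$. For symmetric $S$, the gradient of $\langle A_j,S\rangle$ is $j$ times the contraction of $S$ with $A_{j-1}$. By induction, $E\langle A_j,S\rangle^2\le(j!)^2c^j\|S\|_F^2$. Since $Ex_a^2\le c$, the Cauchy–Schwarz inequality gives $\|E(x_aA_{r-1})\|_F^2\le Cc^r$. Summing over $a$ yields
$$\|\mathcal K_r\|_F^2\le C(pq)^{1-r/2}\log^r(pq).$$
For $r\ge3$, both bounds are $O\{\min(p,q)^{-2/3}\}$. ∎

**Proof of Theorem 2.** By Theorem 1, $(\hat m_k/m_k,\hat m_{2k}/m_{2k})\to(\zeta_k,\zeta_{2k})$ in distribution. The law of $G_k$ has a positive density on $(0,\infty)$, so the claims for fixed $k$ follow from (2). By (3), $G_k-1=O_p\{k^{1/2}(T-1)^{-k}\}$, and $c_{k,\alpha}-1$ has the same order. If $(T-1)\theta^2>1$, this order is $o(\theta^{2k})$. ∎

**Proof of Remark 2.** We have $\mathrm{var}\|X\|_F^2\le2\|\Sigma\|_F^2+pq\|\mathcal K_4\|_F=o(pq)$. Also $E\|X\|_F^2\ge\|\Sigma\|_F^2/\|\Sigma\|\ge\sqrt{pq}/K_2$. So the normalization removes $\rho_t$ and multiplies $Y_t$ by a common constant times $1+o_p(1)$. This does not change the limit of $\mathcal T_km_{2k}/m_k^2$. ∎

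**Proof of Theorem 3.** By Theorem 1, the variables $W(w)^2$ for inequivalent admissible words are asymptotically uncorrelated. For $w\in\mathcal W_k$, the mean is $m_k+o(1)$ and the second moment is $\mathrm{tr}\{(R_4R_4')^k\}+o(1)$. Lemma 4(3) and (3) give $k_0$ such that, for distinct $k,l\ge k_0$,
$$E(\hat m_k-m_k)^2\le Ck\theta_*^{4k}+o(1),\qquad E(\hat m_k-m_k)(\hat m_l-m_l)=o(1). \tag{9}$$
Here $C$ does not depend on $k$.

We use induction on $J$, choosing $k=k_J$ first. By (9), $|\hat m_k-m_k|\le k\theta_*^{2k}$ with probability at least $1-C/k-o(1)$. Now apply the induction hypothesis with a tolerance that is small in terms of $k$ and $\eta$. It gives $k_1,\dots,k_{J-1}$ such that, with probability at least $1-\eta/2-o(1)$, the claim holds for all $i<J$ and $|\hat s_i^{2k}-s_i^{2k}|\le2\theta_*^{2k}$.

On these events,
$$\Big|\hat s_J^{2k}-\sum_{i\ge J}s_i^{2k}\Big|\le(k+2J)\theta_*^{2k},\qquad s_J^{2k}\le\sum_{i\ge J}s_i^{2k}\le Cs_J^{2k-2}.$$
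If $k$ is large enough, these bounds give $\hat s_J\le\max(s_J,\theta_*)+\eta$. They also give $\hat s_J\ge s_J-\eta$ whenever $s_J\ge\theta_*+\eta$. Taking $k$ so large that also $C/k\le\eta/2$ completes the induction. ∎

### E. Proof of the upper bounds in Theorem 4

#### E.1 Fixed $T$

Suppose that $(T-1)\theta^2\ge\kappa$, so that $\theta_*\le\theta<1$. For $L>k_0$, put
$$Q=\sum_{k=k_0}^L\frac1{k\theta^{2k}}\Big(\frac{\hat m_k}{\hat s_1^{2k}}-1\Big),\qquad H=\sum_{k=k_0}^L\frac1k,$$
and reject when $Q>H/2$.

Let $Q_0$ be the same sum with $\hat s_1$ replaced by $s_1=1$, and let $\mu=\sum_{k=k_0}^L(m_k-1)/(k\theta^{2k})$. Then $\mu=0$ under $H_0$ and $\mu\ge H$ under $H_1$. By (9), $E(Q_0-\mu)^2\le CH+o(1)$, so
$$P(|Q_0-\mu|>H/4)\le C/H+o(1).$$

For fixed $L$, the variables $\hat m_k$ are bounded in probability. By Theorem 3, we can choose $k_1$ so that $|Q-Q_0|<H/4$ with probability at least $1-1/H-o(1)$. Hence $\limsup\mathcal R\le C/H$. Since $H\to\infty$ as $L\to\infty$, we get $\mathcal R\to0$. ∎

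#### E.2 Diverging $T$

Write $R=R_2$ and $Z_t=X_t\otimes X_t=R+D_t$. In this subsection, edges have dimension $p^2$ or $q^2$. Let $\Pi=(I-\mathrm{swap})/2$ be the antisymmetrizer on $\mathbb R^{p^2}\otimes\mathbb R^{p^2}$ or on $\mathbb R^{q^2}\otimes\mathbb R^{q^2}$. The product $M\wedge N=\Pi(M\otimes N)\Pi$ is symmetric and bilinear. The nonzero singular values of $R\wedge R$ are the nonzero products $s_is_j$ with $i<j$.

Let $V_k$ be the average, over all distinct $t_1,\dots,t_{4k}$, of
$$\mathrm{tr}\{(Z_{t_1}\wedge Z_{t_2})(Z_{t_3}\wedge Z_{t_4})'\cdots(Z_{t_{4k-1}}\wedge Z_{t_{4k}})'\}.$$
Then $EV_k=\sum_{i<j}(s_is_j)^{2k}$. Put $\delta^2=\|R\wedge R\|_F^2=EV_1$.

**Lemma 5.** We have $\mathrm{var}(V_1)\le C(\delta^2/T+T^{-2})$. If $k\ge2$ and $T\delta^2=O(1)$, then $\mathrm{var}(T^kV_k)\le Ck\kappa^{2k}+o(1)$, with $C$ independent of $k$ and of the bound on $T\delta^2$.

*Proof.* Expand each of the $2k$ factors as
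$$Z_s\wedge Z_t=R\wedge R+(D_s\wedge R+D_t\wedge R)+D_s\wedge D_t .$$
Consider a term with $a$ factors $R\wedge R$, $b$ factors $D\wedge R$ and $c$ factors $D\wedge D$. The term with $b=c=0$ is $EV_k$. Every other term is a completely degenerate U-statistic of order $b+2c$. If its kernel is $h$, its second moment is at most $CT^{-b-2c}Eh^2$.

Expand the $2k$ antisymmetrizers between consecutive factors, keeping each $R\wedge R$ as one vertex. This writes $h$ as a finite linear combination of networks. The second moment of each is a network with $2a$ vertices $R\wedge R$, some vertices $R$, and one vertex $\Omega$ for each observation. It has no loops, since edges join different factors. By Lemma 2, $Eh^2\le C\delta^{2a}$. For $k=1$ this proves the first claim.

Now let $k\ge2$ and $T\delta^2=O(1)$. Each term has second moment $O(T^{-2k-c})$, so the terms with $c\ge1$ are negligible.

Suppose that some $D_t$ is adjacent to a vertex $R$ or $R\wedge R$. Since $2k\ge4$, they share exactly one edge. Lemma 2 and Lemma 4(4) then give an extra factor $o(1)$ in the second moment. This removes all terms with $c=0$ and $a,b\ge1$. When $a=c=0$, it removes every network in which a swap was chosen.

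There remain $2^{2k}$ equal terms, each with coefficient $2^{-2k}$. Therefore
$$T^k(V_k-EV_k)=m_kT^kU_k+o_{L^2}(1),$$
where $U_k$ is the average of $\mathrm{tr}(D_{t_1}D_{t_2}'\cdots D_{t_{2k}}')$ over distinct indices.

For a permutation $\sigma$ of $\{1,\dots,2k\}$, let $g_\sigma=\mathrm{tr}(D_{\sigma(1)}D_{\sigma(2)}'\cdots D_{\sigma(2k)}')$. Then
$$EU_k^2=\frac{(T-2k)!}{T!}\sum_\sigma E(g_{\mathrm{id}}g_\sigma).$$
If $\sigma$ is not a rotation or reflection, two indices are adjacent in one cycle but not in the other. Their vertices $\Omega$ share exactly one edge, so the term is $o(1)$.

Each of the other $4k$ terms is at most $Eg_{\mathrm{id}}^2$. Since $g_{\mathrm{id}}$ is a Hoeffding projection of $\mathrm{tr}(Z_1Z_2'\cdots Z_{2k}')$, we have $Eg_{\mathrm{id}}^2\le\mathrm{tr}\{(R_4R_4')^k\}$. Lemma 4(3) and $m_k\le m_1\le C$ finish the proof. ∎

Choose a constant $\lambda$ with $\kappa<\lambda<\liminf T\theta^2$. Let $\tilde m$ be the average of $\{\mathrm{tr}(Y_sY_t')\}^2$ over $s\ne t$. It has mean $m_1$ and variance $O(1/T)$. For a fixed $k\ge2$, use the scale-invariant test that rejects when
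$$TV_1>k\tilde m^2\qquad\text{or}\qquad T^kV_k>\tfrac12\lambda^k\tilde m^{2k}.$$

Under $H_0$, we have $\delta=0$ and $m_1=1$. By Lemma 5, the limiting size is at most $C/k^2+Ck(\kappa/\lambda)^{2k}$.

Under $H_1$, pass to a subsequence on which $T\delta^2$ tends to infinity or stays bounded. In the first case, $V_1/\delta^2\to1$ in probability, so the first inequality holds with probability tending to one. In the second case, $0\le m_1-1\le\delta^2\to0$, and eventually $T^kEV_k\ge(T\theta^2)^k\ge\lambda^k$. The limiting probability of acceptance is then at most $Ck(\kappa/\lambda)^{2k}$. Letting $k\to\infty$ proves part 2. ∎

### F. Proof of the lower bound in Theorem 4

**Step 1: the laws.** Let $n=\lfloor\min(p,q)/2\rfloor$ and $a,b\in\{\pm1\}^n$. We construct $X$ as an $n\times n$ array of $2\times2$ blocks, padded with zeros to size $p\times q$.

Draw a uniform permutation $\pi$ of $\{1,\dots,n\}$. Independently for each $i$, draw a sign $\xi_i$ with mean $\theta$, and retain $i$ with probability $1/\kappa$. For a retained $i$, put $z_i=a_ib_{\pi(i)}\xi_i$. Block $(i,\pi(i))$ is diagonal if $z_i=1$ and antidiagonal if $z_i=-1$. Its two nonzero entries are $\pm\sqrt\kappa$, with independent fair signs. All other blocks are zero. Call this law $P_{a,b}$, and let $P_0$ be the law obtained with $\theta=0$.

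Index rows by $(i,e)$ and columns by $(j,f)$, where $e,f\in\{\pm1\}$. The entries of $X$ are centred and uncorrelated, with variances
$$\{1+\theta(ea_i)(fb_j)\}/(2n).$$
Apart from zero rows and columns, $R_2$ is this matrix of variances. Its nonzero singular values are $1$ and $\theta$. So $P_0$ satisfies $H_0$ and each $P_{a,b}$ satisfies $H_1$.

**Step 2: verification of Condition 1.** Part (c) holds because $\|X\|\le\sqrt\kappa$. For (a), $|\mathrm{tr}(X_1X_2')|$ is at most $2\kappa$ times the number of fixed points of a uniform permutation, which has bounded moments.

Each row and each column of $X^{\otimes4}$ has at most one nonzero entry. That entry has modulus $\kappa^2$ and is present with probability at most $1/\kappa$. The absolute row and column sums of $R_4$ are therefore at most $\kappa$, which gives (d).

For (b), put $g=u'X^{\otimes r}v$. Let $\mu_i$ be the sum, over the $r$ tensor factors, of the squared norm of the part of $u$ whose index in that factor lies in block row $i$. Define $\nu_j$ in the same way from $v$. Then $\sum_i\mu_i\le r$ and $\sum_j\nu_j\le r$. If $X$ changes only within block rows $I$ and block columns $J$, a telescoping sum over the tensor factors gives
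$$|\Delta g|^2\le4\kappa^r\sum_{i\in I}\mu_i\sum_{j\in J}\nu_j .$$

Resampling the variables attached to $i$ corresponds to $I=\{i\}$ and $J=\pi(I)$. Exchanging $\pi(i)$ and $\pi(j)$ corresponds to $I=\{i,j\}$ and $J=\pi(I)$. For a function $h$ of a uniform permutation, Diaconis and Shahshahani (1981) give
$$\mathrm{var}\,h\le\frac1{4n}\sum_{i,j}E\{h(\pi\circ(ij))-h(\pi)\}^2 .$$
Combining this with the Efron–Stein inequality and $E\nu_{\pi(i)}\le r/n$ yields $\mathrm{var}\,g\le6\kappa^rr^2/n$. Thus all these laws belong to $\mathcal P(\kappa)$.

**Step 3: the second moment.** Compare $P_0^{\otimes T}$ with the mixture of the $P_{a,b}^{\otimes T}$ over uniform $a$ and $b$. The retained pairs $(i,\pi_t(i))$, labelled by $t$, form a bipartite multigraph $G$. Its law is the same under both hypotheses, and the signs of the nonzero entries carry no information. Given $G$, the likelihood ratio is
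$$\Lambda=E_{a,b}\prod_{e=(i,j)\in G}(1+\theta z_ea_ib_j)=\sum_F\theta^{|F|}\prod_{e\in F}z_e,$$
where $F$ ranges over the edge sets in which every degree is even. Each such $F$ is an edge-disjoint union of cycles. Hence
$$E_0(\Lambda^2\mid G)=\sum_F\theta^{2|F|}\le e^S,\qquad S=\sum_{\text{cycles }\gamma\text{ of }G}\theta^{2|\gamma|}.$$

If $T=1$, then $S=0$. Let $T\ge2$, and write $(n)_\ell=n(n-1)\cdots(n-\ell+1)$. A cycle of length $2\ell$ has $2\ell$ descriptions as a directed cycle starting at a row vertex. For such a description, there are $(n)_\ell^2$ choices of vertices. Adjacent edges have different labels, so there are at most $T(T-1)^{2\ell-1}$ choices of labels.

Suppose that label $t$ is used $\ell_t$ times. Then $\ell_t\le\ell$ and $\sum_t\ell_t=2\ell$. Since $(n)_m^{1/m}$ decreases in $m$, the cycle is present with probability
$$\kappa^{-2\ell}\prod_t\frac1{(n)_{\ell_t}}\le\frac{\kappa^{-2\ell}}{(n)_\ell^2}.$$
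Therefore
$$ES\le\frac T{T-1}\sum_{\ell\ge1}\frac{\tau^{2\ell}}{2\ell}\le-\log(1-\tau^2).$$

The two error probabilities of any test sum to at least $E_0\min(1,\Lambda)$. By the Cauchy–Schwarz inequality,
$$1=\{E_0(\Lambda\mid G)\}^2\le E_0\{\min(1,\Lambda)\mid G\}\;E_0\{\Lambda\max(1,\Lambda)\mid G\}.$$
The last factor is at most $1+e^S\le2e^S$. Jensen's inequality now gives
$$\mathcal R\ge\tfrac12Ee^{-S}\ge\tfrac12(1-\tau^2).$$
This proves part 3, and with it the necessity in part 1. ∎
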